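\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SD}{\mbox{\sc SD}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}}

\title{Pareto Optimal and Strategy Proof Location of Multiple Facilities\\
in Euclidean and Strictly Convex Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic mechanisms that locate $m\geq 2$ uncapacitated
facilities in two or more dimensions. A theorem of Walsh states that
anonymity, Pareto optimality and strategy proofness are incompatible
when distances are Euclidean and there are at least $m+3$ agents. We
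strengthen this in three ways. First, under any strictly convex norm, a
Pareto optimal and strategy proof mechanism cannot treat even $m+1$ of
its agents symmetrically. The number $m+1$ is tight. Second, under the
same norms, we characterize the mechanisms that are Pareto optimal and
{\em group} strategy proof. Third, for two facilities in Euclidean
space, we remove anonymity altogether and list {\em all} Pareto optimal
and strategy proof mechanisms. They are the serial dictatorships whose
order may depend on the report of the first agent, together with a
variant that has one exceptional point.
\end{abstract}

\section{Introduction}

A town that plans to build several schools or clinics needs to know
where people want them. It would like a procedure that gives nobody a
reason to lie, wastes no opportunity to help, and treats everyone
alike. These demands are strategy proofness, Pareto optimality and
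anonymity. On a line, all three can be met with any number of
facilities. In the Euclidean plane, they can be met with one facility
and an odd number of agents \cite{pss}. Walsh's impossibility theorem
(Theorem 3 in \cite{walsh}) states that they cannot be met with
$m\geq2$ facilities and $n\geq m+3$ agents in Euclidean space of two or
more dimensions.

That theorem leaves open the cases of $m+1$ and $m+2$ agents. More
importantly, it does not say how much fairness has to be given up. With
one facility in the plane and an even number of agents, the axioms also
conflict, but it is enough to count one agent twice and take the
median. Our contribution is to show that the conflict is much deeper
with several facilities. Under any strictly convex norm, at most $m$
agents can be treated symmetrically (Theorem~\ref{anon}). If groups
must also have no reason to lie, then each agent either obtains a
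facility wherever it asks or has no influence, and the other agents'
reports decide which (Theorem~\ref{group}). With two facilities in
Euclidean space, Pareto optimality and ordinary strategy proofness
already force a form of serial dictatorship, which we determine exactly
(Theorem~\ref{two}). We make no assumption of continuity, invariance or
bounded approximation ratio.

\section{Formal Background}

There are $n$ agents in $\R^d$ and $m$ uncapacitated facilities.
Throughout, $d\geq2$, $m\geq2$, and distances come from a {\em strictly
convex} norm. That is, $\|a-q\|+\|q-b\|=\|a-b\|$ only if $q$ lies on the
segment $[a,b]$. This covers the Euclidean norm and every $\ell_p$ norm
with $1<p<\infty$, but not the Manhattan norm.

A {\em profile} $x=(x_1,\ldots,x_n)$ lists the reported locations. It
is {\em distinct} iff no two reports are equal. We write $x_{-i}$ for
the reports of the agents other than $i$, and $X_{-i}$ for the set of
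locations they report. A {\em mechanism} $f$ is a deterministic map
from profiles to non-empty sets of at most $m$ points. The cost of
agent $i$ is $c_i(x)=\dist(x_i,f(x))$. An agent is a {\em user} of every
facility at minimum distance from it, and is a {\em host} iff its cost
is zero. A {\em compromise} is a facility at a point that nobody
reports.

A mechanism is {\em Pareto optimal} iff no other placement of the
facilities ever lowers one cost without raising another. It is {\em
strategy proof} iff no agent can get strictly closer to a facility by
lying, and {\em group strategy proof} iff no group can lie so that all
its members get strictly closer. It is {\em anonymous on} a set $T$ of
agents iff permuting the reports of $T$ never changes the outcome.
Anonymity is the case in which $T$ contains everyone.

Given an order $\pi$ of the agents, the serial dictatorship $\SD_\pi$
opens facilities at the first $m$ different locations reported. It is
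Pareto optimal, since either everyone is a host or no facility can move
without harming a host. It is strategy proof, since the outcome is
fixed before the turn of any non-host.

Pareto optimality has three elementary consequences.
\begin{itemize}
\item[(P1)] If at most $m$ locations are reported, every agent is a
host. By convention, spare facilities are then not opened. Closing them
changes no truthful cost and makes no lie more attractive, so it
preserves all our axioms.
\item[(P2)] If at least $m$ locations are reported, then $|f(x)|=m$.
\item[(P3)] A compromise has at least two users. If it has exactly two,
it lies on the segment between them. In Euclidean space, every facility
lies in the convex hull of its users.
\end{itemize}
For (P3), note that a facility without users could be given to a
non-host, and that in every other excluded case it could be moved
closer to all its users.

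The {\em option set} of agent $i$ is
$O_i(x_{-i})=\bigcup_{a}f(a,x_{-i})$. We write $O_i$ when $x_{-i}$ is
understood. To {\em merge} a set $S$ of agents is to replace it with a
single agent whose report is copied to every member of $S$. Both
devices are standard, as is most of the first lemma
\cite{bp,bll,lu,tyz}.

\begin{mylemma}\label{basic}
Let $f$ be Pareto optimal and strategy proof.
\begin{itemize}
\item[(a)] $O_i$ is closed, and $c_i(a,x_{-i})=\dist(a,O_i)$ for all $a$.
\item[(b)] If $q$ is a nearest point of $O_i$ to $a\notin O_i$, then it
is the unique nearest point to any $a'$ strictly between $a$ and $q$.
Hence $i$ uses a facility at $q$ when it reports $a'$.
\item[(c)] If $O_i$ is neither $\R^d$ nor a subset of $X_{-i}$, then $i$
uses a compromise on a non-empty open set of reports.
\item[(d)] Merging a set $S$ preserves Pareto optimality, strategy
proofness and group strategy proofness. The option set of the merged
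agent contains $f(y_S,x_{-S})$ for all reports $y_S$ of the members of $S$.
\end{itemize}
\end{mylemma}
\myproof
(a) The formula restates strategy proofness. A point in the closure of
$O_i$ has cost zero when reported, and so belongs to $O_i$.

(b) Suppose $q'\in O_i$ and $\|a'-q'\|\leq\|a'-q\|$. Then
$\|a-q\|\leq\|a-q'\|\leq\|a-a'\|+\|a'-q'\|\leq\|a-q\|$. Equality holds
throughout, and strict convexity gives $q'=q$.

(c) The set $\R^d\setminus X_{-i}$ is connected, and meets both $O_i$
and its open complement. It therefore contains a boundary point of
$O_i$. Take the reports outside $O_i$ that are close to this point.

(d) Starting from $y_S$, move the members of $S$ to a point $a$ one at
a time. By strategy proofness at true location $a$, the distance from
$a$ to the outcome never rises. So the merged agent cannot gain by
lying. Taking $a\in f(y_S,x_{-S})$ gives the last claim. The rest is
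immediate.
\myqed

We call a Pareto optimal and strategy proof mechanism {\em
all-or-nothing} iff every option set $O_i(x_{-i})$ is either $\R^d$ or
an $m$-element subset of $X_{-i}$. In the first case, agent $i$ is a
host whatever it reports. In the second, by (P2), the outcome is $O_i$
whatever it reports.

\begin{mylemma}\label{aon}
An all-or-nothing mechanism has no compromises. If some of the
non-hosts at a profile change their reports, the outcome stays the same.
\end{mylemma}
\myproof
The option set of a non-host $i$ is not $\R^d$. So the outcome is a
subset of $X_{-i}$ that $i$ cannot change. Now alter the reports one at
a time. Each agent is still a non-host when its turn comes.
\myqed

\section{Multiple Facilities in Strictly Convex Space}

The proof in \cite{walsh} sets facilities aside for distant agents and
applies the single facility theorem of \cite{pss} to the remaining
agents. Pareto optimality alone does not reserve a facility for a
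distant agent, as $\SD$ shows. We take a different route, which uses
neither result.

\subsection{Anonymity and Pareto Optimality}

Our main tool says that a compromise between just two agents is
unstable. It applies when no agent is farther from the facilities than
from another agent:
\begin{equation}
c_k(x)\leq\|x_k-x_l\|\quad\mbox{for all }k\neq l. \tag{$*$}
\end{equation}

\begin{mylemma}\label{three}
Let $f$ be Pareto optimal and strategy proof, and suppose $(*)$ holds at
every profile that has a compromise. If $p$ is a compromise at $x$,
then there are pairs $(x',p')$ arbitrarily close to $(x,p)$ such that
$p'$ is a compromise at $x'$ with at least three users.
\end{mylemma}
\myproof
Suppose not. By (P3), each compromise close to $p$ at a profile close
to $x$ has exactly two users and lies between them. Let $i$ and $j$ be
the users of $p$. Fix all other reports, and write $(a,b)$ for the
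profile in which $i$ reports $a$ and $j$ reports $b$.

We first find an open neighbourhood $U$ of $(x_i,x_j,p)$ with the
following property. If $(a,b,q)\in U$ and either $i$ or $j$ uses a
facility at $q$ at the profile $(a,b)$, then both use it, and it lies
strictly between $a$ and $b$. For small $U$, such a facility is a
compromise. So if no $U$ works, then up to symmetry there is a sequence
of triples tending to $(x_i,x_j,p)$ at which the users are $i$ and some
fixed $k\neq j$. In the limit, $p\in[x_i,x_k]$, and $(*)$ gives
$\|x_k-p\|\leq\|x_k-x_j\|$. At $x$, $(*)$ gives
$\|x_j-p\|\leq\|x_j-x_k\|$. But $x_j$ and $x_k$ lie on the same open ray
from $p$, so the farther of the two violates its inequality.

Call $(a,b)$ {\em good} iff $i$ or $j$ uses a facility $q$ with
$(a,b,q)\in U$. At a good profile, $c_i+c_j=\|a-b\|$.

\step{Claim. If $(a,b)$ is good, there is an open ball $A$ such that
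$(a',b)$ is good and $c_j(a',b)=c_j(a,b)$ for all $a'\in A$.}

Let $q$ be the shared facility, and let $O$ be the option set of $i$
when $j$ reports $b$. Move $a$ slightly towards $q$, to a point $a_1$.
Then $q$ is the unique nearest point of $O$ to $a_1$. So for $a'$ in a
small ball $A$ around $a_1$, all nearest points of $O$ are close to
$q$, and $(a',b)$ is good. On $A$ we have
\[
c_j(a',b)=\|a'-b\|-\dist(a',O).
\]
Both terms on the right are Lipschitz in $a'$, and hence differentiable
almost everywhere by Rademacher's theorem. Let both be differentiable
at $a'$, and let $q'$ be the shared facility there. As $a'-q'$ is a
positive multiple of $a'-b$, the function $\|\cdot-q'\|$ has the same
gradient at $a'$ as $\|\cdot-b\|$. It also has the same gradient as
$\dist(\cdot,O)$, which it bounds from above with equality at $a'$.
Thus $c_j(\cdot,b)$ is Lipschitz on $A$ with gradient zero almost
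everywhere, and so is constant. Its value at $a_1$ is
$\|q-b\|=c_j(a,b)$. This proves the claim.

\smallskip
Apply the claim to $(x_i,x_j)$, and let $\beta=c_j(x)$. We obtain a
ball $A$ on which $(a,x_j)$ is good and $c_i(a,x_j)=\|a-x_j\|-\beta$.
For each $a\in A$, apply the claim to $(a,x_j)$ with the two agents
exchanged. This gives a point $b\neq x_j$ with rational coordinates
such that $(a,b)$ is good and
\begin{equation}\label{radial}
c_i(a,b)=\|a-x_j\|-\beta .
\end{equation}
By the Baire category theorem, a single $b$ does this for a dense set
of points $a$ in some open ball $A'\subseteq A$. As $c_i(\cdot,b)$ is
continuous, (\ref{radial}) holds throughout $A'$.

Choose $a\in A'$ with $(a,b)$ good and $a$ off the line through $b$ and
$x_j$. Move $a$ a small distance $t$ towards $b$. By
Lemma~\ref{basic}(b), the left side of (\ref{radial}) falls by exactly
$t$. By strict convexity, the right side does not. This is a
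contradiction.
\myqed

\begin{mylemma}\label{base}
With at most $m+1$ agents, every Pareto optimal and strategy proof
mechanism is all-or-nothing.
\end{mylemma}
\myproof
For $n\leq m$, this is (P1). Let $n=m+1$. An agent that copies another
agent's report obtains a facility there by (P1), so $(*)$ always holds.
No compromise has three users. Otherwise we could keep it, place a
facility at each of the at most $m-2$ other agents, and give one more
facility to one of its users. By Lemma~\ref{three}, there are therefore
no compromises at all. By Lemma~\ref{basic}(c), an option set
$O_i\neq\R^d$ is a subset of $X_{-i}$. A report outside $O_i$ gives a
profile with more than $m$ locations by (P1), so $|O_i|=m$ by (P2).
\myqed

We can now strengthen Walsh's theorem for every number of facilities.

\begin{mytheorem}\label{anon}
With $m\geq2$ facilities and a strictly convex norm in two or more
dimensions, no Pareto optimal and strategy proof mechanism is anonymous
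on a set of $m+1$ agents. In particular, an anonymous, Pareto optimal
and strategy proof mechanism exists iff $n\leq m$.
\end{mytheorem}
\myproof
Suppose $f$ is anonymous on $\{1,\ldots,m+1\}$. Merge agents
$m+1,\ldots,n$. The new mechanism $g$ is anonymous on $\{1,\ldots,m\}$,
and is all-or-nothing by Lemma~\ref{base}. Let the merged agent report
the origin. Colour each set of $m-1$ non-zero points according to
whether the option set of agent $1$ is $\R^d$ when agents $2,\ldots,m$
report these points. By Ramsey's theorem, there is a set $P$ of $m+1$
non-zero points whose $(m-1)$-element subsets all have the same colour.

Let agents $1,\ldots,m$ report the points of an $m$-element set
$Z\subset P$. This profile of $g$ is distinct. So there are exactly $m$
hosts, and they are the agents whose option set is $\R^d$. By symmetry
and the choice of $P$, either all or none of agents $1,\ldots,m$ are
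hosts. As $m\geq2$, all of them are. The option set of the merged agent
is therefore $Z$. By Lemma~\ref{basic}(d), the outcome of $f$ is
contained in $Z$ whenever agents $1,\ldots,m$ report $Z$.

Now let agents $1,\ldots,m+1$ report the points of $P$. By anonymity on
these agents, the outcome is contained in every $m$-element subset of
$P$. It is thus empty, a contradiction. For $n\leq m$, we can open a
facility at every report.
\myqed

The theorem is tight in several respects. The number $m+1$ cannot be
lowered, as $\SD_\pi$ is anonymous on the first $m$ agents of $\pi$. A
second facility is needed, because of the median in the plane
\cite{pss}. A second dimension is needed, as on the line we can choose
the $m$ leftmost reported locations, as in the left-peaks rule of
\cite{miyagawa}. Strategy proofness is needed, as choosing the $m$
lexicographically smallest locations satisfies the other two axioms.

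Nor can Pareto optimality be weakened to (P1). Take three agents and
two facilities in Euclidean space. Open facilities at the reported
locations if there are at most two, and otherwise open just one, at the
coordinate-wise median. If the other two agents agree, an agent is a
host. If they disagree, its option set is the box that they span, and
truth-telling obtains the nearest point of this box. This mechanism is
therefore strategy proof as well as anonymous.

\subsection{Group Strategy Proofness}

To take Lemma~\ref{base} beyond $m+1$ agents, we use induction by
merging, as Bordes {\it et al.} \cite{bll} and Tang {\it et al.}
\cite{tyz} do for one facility. A {\em minimal counterexample} is a
Pareto optimal and strategy proof mechanism that is not all-or-nothing,
but becomes so whenever two or more agents are merged. By
Lemma~\ref{base}, it has $n\geq m+2$.

We call $x_{-i}$ {\em critical} iff $O_i(x_{-i})$ is neither $\R^d$ nor
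an $m$-element subset of $X_{-i}$. A profile $x$ is {\em critical} iff
$x_{-i}$ is critical for some non-host $i$. A minimal counterexample
has a critical profile. Every profile with a compromise is critical.

\begin{mylemma}\label{crit}
Let $x$ be a critical profile of a minimal counterexample. Then $x$ is
distinct, $X_{-k}\subseteq O_k(x_{-k})$ for every agent $k$, and $(*)$
holds. Moreover, $x_{-k}$ is critical for every non-host $k$.
\end{mylemma}
\myproof
Let $i$ be a non-host with $x_{-i}$ critical. No two reports in
$x_{-i}$ are equal, or else $O_i$ would be an option set of a merged
mechanism.

Suppose $x_l\notin O_k$ for some $k\neq l$. Merge $k$ and $l$, and let
them report $x_l$. The merged agent is a non-host, so its option set is
a set $Z$ of $m$ locations of the remaining agents. By
Lemma~\ref{basic}(d) and (P2), the outcome is $Z$ whatever $k$ and $l$
report. If $i\in\{k,l\}$, this gives $O_i=Z$. If not, then
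$x_i\notin f(x)=Z$, so $i$ is also a non-host in the merged mechanism.
By Lemma~\ref{aon}, the outcome is $Z$ whenever $i$, $k$ and $l$ report
a common point. Lemma~\ref{basic}(d) again gives $O_i=Z$. Either way,
$x_{-i}$ is not critical, a contradiction.

Hence $X_{-k}\subseteq O_k$ for all $k$, which implies $(*)$. As
$x_i\notin O_i$, the profile is distinct. Finally, the option set of
any non-host has at least $n-1>m$ points and is not $\R^d$.
\myqed

\begin{mytheorem}\label{group}
With $m\geq2$ facilities, any number of agents and a strictly convex
norm in two or more dimensions, a mechanism is Pareto optimal and group
strategy proof iff it is all-or-nothing.
\end{mytheorem}
\myproof
Only non-hosts can gain strictly, so all-or-nothing mechanisms are
group strategy proof by Lemma~\ref{aon}. If the converse fails, a
failure with the fewest agents is a minimal counterexample.

Consider two agents $k$ and $l$ at a critical profile. When they are
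merged, their option set contains $x_l$ by Lemma~\ref{crit}. Nobody
else reports $x_l$, so this option set is $\R^d$. The pair can thus
obtain a facility anywhere. As in Lemma 3.5 of \cite{tyz}, group
strategy proofness now forces any facility that both use onto the
segment $[x_k,x_l]$. A point cannot lie strictly between each two of
three points, so no compromise has three users. By Lemmas~\ref{three}
and~\ref{crit}, there are no compromises. By Lemma~\ref{basic}(c),
every option set $O_i$ is therefore $\R^d$ or a subset of $X_{-i}$.

A critical profile $x$ is distinct and has $n\geq m+2$, so it has two
non-hosts $i$ and $j$. Their option sets are $X_{-i}$ and $X_{-j}$.
Choose $a\neq x_j$ very close to $x_j$, and $b\neq x_i$ very close to
$x_i$. If $i$ alone moves to $a$, a facility opens at $x_j$, a point
that only $j$ reports. So when $i$ reports $a$, the option set of $j$
is $\R^d$. Likewise, when $j$ reports $b$, the option set of $i$ is
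$\R^d$. If both lie in this way, facilities open at $a$ and $b$, and
both gain. This is a contradiction.
\myqed

With one facility, unanimity and group strategy proofness imply a
dictator \cite{bll,tyz}. With three facilities, no agent need be a
dictator. Take four agents, and let $s_k$ be $1$ if the first
coordinate of $x_k$ is positive and $0$ otherwise. If $s_1=s_2=s_3$,
put agent $4$ last. Otherwise, put last the unique $k\in\{1,2,3\}$ with
$(s_{k+1},s_{k+2})=(0,1)$, reading indices modulo $3$. Order the other
agents by name and run $\SD$. No agent can affect whether it is last,
so this choice is impartial in the sense of Holzman and Moulin
\cite{hm}. The mechanism is therefore Pareto optimal and strategy
proof, and hence all-or-nothing by Lemma~\ref{base}. Yet each agent is
a non-host on a non-empty open set of profiles.

\section{Two Facilities in Euclidean Space}

We now take $m=2$ and the Euclidean norm, and assume only Pareto
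optimality and strategy proofness. We show that there is no minimal
counterexample, and then list the all-or-nothing mechanisms.

\subsection{Five or More Agents}

\begin{mylemma}\label{five}
With two facilities, no minimal counterexample has five or more agents.
\end{mylemma}
\myproof
Fix a critical profile $x$. For $j\neq i$, merge $i$ and $j$ and let
them report $x_i$. The merged agent is a host by Lemma~\ref{crit}, and
there is one other host $k$. By Lemma~\ref{aon}, the outcome is
$\{x_i,x_k\}$ at every profile in which $i$ and $j$ report $x_i$ and $k$
reports $x_k$. We record this as $j\to\{i,k\}$.

Suppose $j\to E$ and $j'\to E'$, where $j\neq j'$, $j\notin E'$ and
$j'\notin E$. The two conditions on the reports can then be met at the
same time, so $E=E'$.

This yields a rule: if $j\to E$, and $j'$ and $h$ are two different
agents outside $E\cup\{j\}$, then $j'\to\{h,j\}$. Indeed, $j'\to E'$ for
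some $E'$ containing $h$. As $E'\neq E$, we must have $j\in E'$.

Name the agents so that $1\to\{2,3\}$. The rule gives $4\to\{1,5\}$.
From this, it gives $2\to\{3,4\}$ and $3\to\{2,4\}$. From
$2\to\{3,4\}$, it gives $1\to\{2,5\}$. But $1\to\{2,5\}$ and
$3\to\{2,4\}$ would force $\{2,5\}=\{2,4\}$.
\myqed

\subsection{Four Agents}

This case needs more geometry. We first rule out compromises, such as
three agents sharing their median. We then rule out mechanisms in which
a non-host selects among the locations of the others.

\begin{mylemma}\label{four}
With two facilities in Euclidean space, no minimal counterexample has
four agents.
\end{mylemma}
\myproof
Suppose there is one. Given a critical triple $x_{-i}$ and $k\neq i$,
let $B_k$ be the closed ball around $x_k$ whose radius is the distance
to the nearest other point of $X_{-i}$.

\step{Step 1. Let $x_{-i}$ be critical, and let $q\notin X_{-i}$ be a
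nearest point of $O_i$ to some $a\notin O_i$. Then there are two agents
$k\neq i$ with $q\in B_k$ and $(a-q)\cdot(x_k-q)\leq0$. Hence each
boundary point of $O_i$ outside $X_{-i}$ lies in two of the balls.}

For $0<t<1$, the point $q$ is a compromise when $i$ reports
$a_t=q+t(a-q)$. Lemma~\ref{three} gives nearby compromises with three
users, at least two of whom are not $i$. Taking limits in $(*)$, two
agents $k\neq i$ satisfy $q\in B_k$ and $\|x_k-q\|\leq\|x_k-a_t\|$. The
same two agents occur along a sequence $t\to0$. Squaring the inequality
and letting $t\to0$ gives the first claim. The second follows because
each boundary point outside $X_{-i}$ is a limit of such points $q$.

\step{Step 2. If $x_{-i}$ is critical and $O_i$ misses a point outside
$K=\conv X_{-i}$, then $O_i$ is bounded.}

The boundary of $O_i$ is bounded by Step 1, and the exterior of a ball
is connected. So if $O_i$ is unbounded, its complement is bounded. The
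product $\dist(\cdot,K)\dist(\cdot,O_i)$ then has a positive maximum,
say at $a$. Let $\nu$ be the vector to $a$ from the nearest point of
$K$, so that $\nu\cdot y<\nu\cdot a$ for all $y\in K$.

Let $q$ be any nearest point of $O_i$ to $a$. It is a facility when $i$
reports $(a+q)/2$. By (P3), $q$ lies in the convex hull of $K$ and this
midpoint, and hence in the convex hull of $K$ and $a$. As $q\neq a$, we
get $\nu\cdot(a-q)>0$. By compactness, this inequality also holds for
each nearest point $q$ of $O_i$ to $a+t\nu$ when $t>0$ is small. Then
$\|a+t\nu-q\|>\|a-q\|\geq\dist(a,O_i)$. Both factors of the product are
thus larger at $a+t\nu$ than at $a$, a contradiction.

\step{Reduction to the plane.} Let $\Pi$ be a plane containing a
critical triple $x_{-i}$. Then $O_i$ misses a point of $\Pi$, since by
Step 2 it either misses a point of $K$ or is bounded. When all reports
lie in $\Pi$, so do the facilities, by (P3). The restriction of $f$ to
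$\Pi$ is therefore Pareto optimal and strategy proof. Its option set at
$x_{-i}$ contains the three points of $X_{-i}$ and is not $\Pi$. By
Lemma~\ref{base}, it is again a minimal counterexample. So we may
assume $d=2$.

\step{Step 3. If $p$ is a compromise at $x$, then
$p\in\conv X_{-i}$ for every agent $i$.}

Suppose $p\notin\conv X_{-i}$. By (P3), agent $i$ uses $p$ and
$x_i\notin\conv X_{-i}$. So $O_i$ is compact by Step 2. Choose axes so
that $p$ is strictly lower than every point of $X_{-i}$, and put the
origin at a lowest point of $O_i$. Move agent $i$ to $x_i=(0,-R)$,
where $R>10\max_{h\neq i}\|x_h\|$. The origin is now a compromise, and
the other three agents lie strictly above the horizontal axis.

In any such situation, the origin has a user strictly on each side of
the vertical axis. To see this, note first that no user $h$ lies on the
positive vertical axis. Step 1, applied to $x_{-h}$, would require two
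agents $k$ with $x_h\cdot x_k\leq0$, and only $i$ qualifies. Now write
the origin as a convex combination of its users. Some user other than
$i$ has positive weight, and its non-zero first coordinate must be
cancelled by that of another.

One of the two open sides therefore contains exactly one agent, say
$k$. Let $j$ be a user on the other side, and let $l$ be the remaining
agent. Since $l$ is on the side of $j$ or on the axis, $x_j\cdot x_l>0$.
Move $j$ towards the origin until $\|x_l-x_j\|<\|x_l\|$. The origin
remains a compromise by Lemma~\ref{basic}(b), and $k$ uses it by the
previous paragraph. As $x_k\notin\conv X_{-k}$, Step 2 shows that $O_k$
is bounded. From here on, the balls refer to the triple $x_{-k}$. The
ball $B_l$ misses the segment from the origin to $x_i$. Both $B_j$ and
$B_l$ lie within distance $3R/10$ of the origin.

Let $\gamma(t)=(0,-t)$ and $\phi(t)=\dist(\gamma(t),O_k)$, so that
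$\phi(0)=0$. We claim $\phi(R/2)=0$. If not, let $t_0$ be the last zero
of $\phi$ in $[0,R/2]$. Take $t_1$ slightly larger than $t_0$. For
$t_0<t\leq t_1$, a nearest point $q$ of $O_k$ to $\gamma(t)$ is close to
$\gamma(t_0)$, and so lies outside $B_l$ and $X_{-k}$. Agent $i$ is then
one of the two agents in Step 1. Hence
\[
(\gamma(t)-q)\cdot(x_i-\gamma(t))
=(\gamma(t)-q)\cdot(x_i-q)-\|\gamma(t)-q\|^2<0 .
\]
It follows that $\phi(t+\epsilon)<\phi(t)$ for all small $\epsilon>0$.
This is false at the last $t<t_1$ with $\phi(t)=\phi(t_1)/2$, which
proves the claim.

As $O_k$ is bounded, the horizontal line through $\gamma(R/2)$ contains
a boundary point of $O_k$. This point lies outside $X_{-k}$, $B_j$ and
$B_l$, contrary to Step 1.

\step{Step 4. If $x_{-i}$ is critical, then $O_i=X_{-i}$.}

Otherwise, by Lemmas~\ref{crit} and~\ref{basic}(c), agent $i$ uses a
compromise $p(a)$ at every report $a$ in some non-empty open set.
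Choose such an $a$ off every line through two points of $X_{-i}$, and
off every perpendicular to such a line through the third point. By Step
3, $p(a)$ lies in the convex hull of every three of the four reports.
If one report lies in the convex hull of the others, these four hulls
have only that report in common, and $p(a)$ is not a compromise. So the
reports form a convex quadrilateral, and $p(a)$ is the crossing of its
diagonals, say $[a,x_j]$ and $[x_k,x_l]$.

The same holds for all reports near $a$. Thus $O_i$ contains a
neighbourhood of $p(a)$ in $[x_k,x_l]$. The diagonals are not
perpendicular, so some point of this neighbourhood is closer to $a$
than $p(a)$ is. This contradicts Lemma~\ref{basic}(a).

\step{Step 5. The contradiction.}

Step 4 gives a rule that produces new critical triples. Let
$\{h,k,l\}=\{1,2,3\}$, and suppose the triple with $k$ at $s$, $l$ at $t$
and $4$ at $w$ is critical. Let $a$ be a new point with
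\[
\|a-t\|<\min(\|a-s\|,\|a-w\|),\qquad
\|a-w\|<\min(\|s-w\|,\|t-w\|).
\]
When $h$ reports $a$, the profile is critical and the facilities are
two of $s$, $t$ and $w$. One is $t$, the nearest option of $h$. The
other is $w$, since $c_4\leq\|a-w\|$ by $(*)$. So $k$ is a non-host,
and the triple with $l$ at $t$, $h$ at $a$ and $4$ at $w$ is critical.

Take any critical triple. Name the agents so that it has $1$ at $s$,
$2$ at $t$ and $4$ at $w$, with $\|t-w\|\leq\|s-w\|$. Choose coordinates
with $t=(0,0)$ and $w=(0,-R)$, and a unit of length so small that $R$
and $\|s\|$ exceed $10^4$. Let
\[
u=(20,-1),\qquad u'=(40,-1),\qquad v=(30,-2),\qquad y=(20,-3).
\]
Both $u$ and $u'$ are closer to $w$ than $t$ is, $v$ is closer than
either, and $y$ is closer still. Leaving agent $4$ at $w$, the rule
gives two chains of critical triples:
\[
\begin{array}{l}
(1{:}s,\,2{:}t)\Rightarrow(2{:}t,\,3{:}u)\Rightarrow(3{:}u,\,1{:}v),\\[2pt]
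(1{:}s,\,2{:}t)\Rightarrow(2{:}t,\,3{:}u')\Rightarrow(3{:}u',\,1{:}v)
\Rightarrow(1{:}v,\,2{:}y).
\end{array}
\]
At the profile $(v,y,u,w)$, Step 4 now gives $O_2=\{v,u,w\}$ and
$O_3=\{v,y,w\}$. There is a facility at $u$, since this is the unique
nearest option of agent $2$. But $u\notin O_3$, a contradiction.
\myqed

\subsection{Serial Dictatorships}

One might now expect that some agent is always a host. This is almost
true. The only exception is that a second agent may be able to displace
the first by reporting one special point.

\begin{mytheorem}\label{two}
With two facilities and $n\geq3$ agents in Euclidean space of two or
more dimensions, a mechanism $f$ is Pareto optimal and strategy proof
iff, after renaming the agents, it has one of the following forms.
\begin{itemize}
\item[(I)] For each point $a$ there is an order $\pi_a$ starting with
agent $1$, and $f(x)=\SD_{\pi_{x_1}}(x)$.
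\item[(II)] There is a point $z$, an order $\pi_a$ starting $1,2$ for
each $a\neq z$, an order $\pi_z$ starting $1,3$, and an order $\pi'$
starting $2,3$. The orders $\pi_z$ and $\pi'$ rank agents $4,\ldots,n$ in
the same way. If $x_2=z$ then $f(x)=\SD_{\pi'}(x)$, and otherwise
$f(x)=\SD_{\pi_{x_1}}(x)$.
\end{itemize}
\end{mytheorem}
\myproof
Both forms return outcomes of serial dictatorships, so both are Pareto
optimal. For strategy proofness, it suffices that, given the other
reports, each agent either is always a host or faces a fixed serial
dictatorship. This is clear in (I), and for agents $3,\ldots,n$ in (II).
In (II), agent $1$ faces $\SD_{\pi'}$ if $x_2=z$, and is otherwise a
host. Agent $2$ is a host if $x_1\neq z$. If $x_1=z$, it faces
$\SD_{\pi_z}$, because $\pi_z$ and $\pi'$ give the same outcome when
$x_1=x_2=z$.

Conversely, by Lemmas~\ref{base}, \ref{five} and~\ref{four} and
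induction on $n$, every Pareto optimal and strategy proof mechanism is
all-or-nothing. For $a\neq b$, call the pair of reports $(i{:}a,\,j{:}b)$
{\em decisive} iff the outcome is $\{a,b\}$ at every profile containing
it. We use four facts.
\begin{itemize}
\item[(F1)] A distinct profile has exactly two hosts, and their reports
are decisive.
\item[(F2)] Two decisive pairs that can be reported together have the
same set of locations.
\item[(F3)] A host at a distinct profile remains a host if it alone
moves.
\item[(F4)] Suppose a non-empty set $S$ of agents, by all reporting
$a$, obtains a facility at $a$ whenever the remaining agents report
different points other than $a$. Then, on all profiles in which $S$
reports $a$, $f$ is a serial dictatorship whose order starts with $S$.
\end{itemize}
Lemma~\ref{aon} gives (F1), (F2) is immediate, and (F3) holds because
the host's option set must be $\R^d$. We prove (F4) by induction on the
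number of agents outside $S$. If there is at most one, use (P1).
Otherwise, merge $S$. By (F1), some pair $(S{:}a,\,j{:}b)$ is decisive.
Given $b'\neq a$, extend this pair to a distinct profile in which the
remaining agents avoid $b'$, and move $j$ to $b'$. The hosts are still
$S$ and $j$, so $(S{:}a,\,j{:}b')$ is decisive. We therefore put $j$
next in the order. Since $a\in O_j$ whenever $S$ reports $a$, the
induction hypothesis applies to $S\cup\{j\}$.

Say that $i$ {\em nominates} $j$ at $a$ iff $(i{:}a,\,j{:}b)$ is decisive
for all $b\neq a$. In that case, $i$ is a host whenever it reports $a$,
by (F4). There are two cases.

In the first case, in every decisive pair, one of the two agents
nominates the other at its own location. Apply (F1) to infinitely many
distinct profiles, no two of which share a location. Some agent, say
$1$, nominates at three different points. Every decisive pair then
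involves agent $1$. Otherwise, agent $1$ could report one of these
three points that is not a location of the pair, and obtain a third
facility. So agent $1$ is a host at every distinct profile, and (F4)
gives form (I).

In the second case, after renaming, there is a decisive pair
$(1{:}a,\,2{:}b)$ and points $a'\neq b$ and $b'\neq a$ such that neither
$(1{:}a',\,2{:}b)$ nor $(1{:}a,\,2{:}b')$ is decisive. Extend the decisive
pair to a distinct profile in which agents $3,\ldots,n$ avoid $a'$ and
$b'$. Moving agent $1$ to $a'$ gives, by (F1) and (F3), a decisive pair
$(1{:}a',\,k{:}x_k)$ with $k\geq3$. Moving agent $2$ to $b'$ instead gives
a decisive pair $(2{:}b',\,l{:}x_l)$ with $l\geq3$. By (F2), $a'=b'$ and
$k=l$. Let $z=a'$. Repeat this with infinitely many disjoint placements
of agents $3,\ldots,n$. Some agent, say $3$, occurs infinitely often as
$k$. So there is an infinite set $C$ such that $(1{:}z,\,3{:}c)$ and
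$(2{:}z,\,3{:}c)$ are decisive for all $c\in C$.

Let $s$ and $t$ be different points other than $z$. Take a distinct
profile avoiding $z$, with $x_1=s$, $x_2=t$ and $x_3\in C$. Its decisive
pair involves agent $1$, or else it could be reported together with
$(1{:}z,\,3{:}x_3)$, contrary to (F2). Likewise, it involves agent $2$.
Hence $(1{:}s,\,2{:}t)$ is decisive.

Next take any distinct profile with $x_1=z$. Its decisive pair involves
agent $3$, or else it could be reported together with $(1{:}z,\,3{:}c)$
for an unreported $c\in C$. It involves agent $1$, or else it could be
reported together with $(1{:}s,\,2{:}x_2)$ for an unreported $s$. So $1$
nominates $3$ at $z$. By symmetry, $2$ nominates $3$ at $z$.

Now apply (F4) to $\{1\}$ at $z$, to $\{2\}$ at $z$, and to $\{1,2\}$ at
each $s\neq z$. The last application is valid because $s\in O_2$
whenever $x_1=s$. We obtain the orders $\pi_z$, $\pi'$ and $\pi_s$.
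Together with the decisive pairs $(1{:}s,\,2{:}t)$, they describe $f$ at
every profile. Finally, $\pi_z$ and $\pi'$ give the same outcome
whenever $x_1=x_2=x_3=z$, so they rank agents $4,\ldots,n$ in the same
way. This is form (II).
\myqed

Thus, with two facilities in Euclidean space, one fixed agent receives
a facility at its own location, except possibly when a second fixed
agent reports one particular point. The line is very different. There,
placing facilities at the two extreme reports is anonymous, Pareto
optimal and strategy proof \cite{pt}. So is the case of one facility in
the plane, where the median is strategy proof but not group strategy
proof \cite{bll}. With two facilities in Euclidean space, every Pareto
optimal and strategy proof mechanism is all-or-nothing, and hence group
strategy proof.

\section{Other Results for Multiple Facilities}

The closest characterization that we know is due to Fotakis and Tzamos
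\cite{ft}. For two facilities on the line and at least five agents, they
prove that a deterministic and strategy proof mechanism with a bounded
approximation ratio either has a dictator or chooses the two extremes.
They also rule out bounded ratios for two facilities on a star, and for
anonymous mechanisms with three or more facilities on the line. A
bounded ratio forces a facility near each isolated agent. Pareto
optimality does not, so those results do not apply here. Also on the
line, Miyagawa \cite{miyagawa} and Heo \cite{heo} characterize rules for
two facilities using further axioms, namely replacement domination and
continuity respectively.

Recent work characterizes anonymous mechanisms for a single facility in
any Euclidean dimension, under unanimity, translation equivariance and
bounded influence \cite{jia}. Other recent work designs randomized
mechanisms for several facilities \cite{mp,ams}. Our theorems place no
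restriction on randomized mechanisms.

\section{Conclusions}

We have asked how much fairness a deterministic, Pareto optimal and
strategy proof mechanism can retain when it locates $m\geq2$ facilities
in two or more dimensions. Under any strictly convex norm, it can treat
$m$ agents symmetrically but not $m+1$. Under the same norms, it is
group strategy proof exactly when it is all-or-nothing. With two
facilities in Euclidean space, it is always all-or-nothing, and belongs
to one of two explicit families of serial dictatorships.

We leave two questions open. With three or more facilities and at least
$m+2$ agents, we do not know whether Pareto optimality and ordinary
strategy proofness imply the all-or-nothing property. Our proofs also
rely on strict convexity, so they do not settle the corresponding
questions for Manhattan distances.

\begin{thebibliography}{99}

\bibitem{ams} H. Aziz, S. Mackenzie and M. Suzuki. Anchoring for
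truthfulness: the random-anchor volume mechanism for multi-facility
location. arXiv:2608.16550, 2026.

\bibitem{bp} S. Barber\`a and B. Peleg. Strategy-proof voting schemes
with continuous preferences. {\em Social Choice and Welfare} 7, 1990.

\bibitem{bll} G. Bordes, G. Laffond and M. Le Breton. Euclidean
preferences, option sets and strategyproofness. {\em SERIEs} 2, 2011.

\bibitem{ft} D. Fotakis and C. Tzamos. On the power of deterministic
mechanisms for facility location games. {\em ACM Transactions on
Economics and Computation} 2(4), 2014.

\bibitem{heo} E. J. Heo. Strategy-proof rules for two public goods:
double median rules. {\em Social Choice and Welfare} 41, 2013.

\bibitem{hm} R. Holzman and H. Moulin. Impartial nominations for a
prize. {\em Econometrica} 81(1), 2013.

\bibitem{jia} J. Jia. Strategyproof aggregation in Euclidean spaces:
rigidity and median optimality. arXiv:2609.19394, 2026.

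\bibitem{lu} P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically
optimal strategy-proof mechanisms for two-facility games. In {\em
Proceedings of ACM EC}, 2010.

\bibitem{mp} M. Ma and B. Peng. Breaking the 4-approximation barrier in
strategyproof two-facility location. arXiv:2608.09061, 2026.

\bibitem{miyagawa} E. Miyagawa. Locating libraries on a street. {\em
Social Choice and Welfare} 18, 2001.

\bibitem{pss} H. Peters, H. van der Stel and T. Storcken. Pareto
optimality, anonymity, and strategy-proofness in location problems.
{\em International Journal of Game Theory} 21, 1992.

\bibitem{pt} A. D. Procaccia and M. Tennenholtz. Approximate mechanism
design without money. {\em ACM Transactions on Economics and
Computation} 1(4), 2013.

\bibitem{tyz} P. Tang, D. Yu and S. Zhao. Characterization of
group-strategyproof mechanisms for facility location in strictly convex
space. In {\em Proceedings of ACM EC}, 2020.

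\bibitem{walsh} T. Walsh. Strategy proof mechanisms for facility
location in Euclidean and Manhattan space. arXiv:2009.07983, 2020.

\end{thebibliography}
\end{document}
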